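# A Short Analysis of Grid and Z-Order Coresets for Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zheng, Jestes, Phillips, and Li gave two near-linear-time algorithms, Grid-MR and Zrandom, that shrink a planar point set while changing its kernel density estimate by at most $\varepsilon$ everywhere. We give a short, elementary proof of their guarantees. It uses one geometric fact about the algorithms: each gives rise to pairs of points, and a grid cell separates few of these pairs. The argument treats all monotone Lipschitz kernels at once. With the same running times, it also improves the size bounds from $O(\frac1\varepsilon\log n\log^{1.5}\frac1\varepsilon)$ and $O(\frac1\varepsilon\log^{2.5}\frac1\varepsilon)$ to $O(\frac1\varepsilon\log\frac1\varepsilon)$.

**Keywords.** Kernel density estimate (KDE), coreset, Z-order

## 1. INTRODUCTION

A kernel density estimate turns a point set $P$ into a continuous function by averaging bumps centered at its points. For example, if $P$ records traffic accidents, the estimate describes how concentrated the accidents are near any address. An exact query reads all $n$ points. For large data, one would rather keep a small set $Q$, called a coreset, that answers every query to within $\varepsilon$.

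The main result of Zheng, Jestes, Phillips, and Li [15, Theorems 3 and 4] is that small planar coresets can be built quickly. With constant probability, Grid-MR finds one of size $O(\frac1\varepsilon\log n\log^{1.5}\frac1\varepsilon)$ in $O(n\log\frac1\varepsilon)$ time, and Zrandom does so in $O(n\log n)$ time. If random sampling is applied first, both give size $O(\frac1\varepsilon\log^{2.5}\frac1\varepsilon)$ in $O(n+\frac1{\varepsilon^2}\log\frac1\varepsilon)$ time.

**Our contributions.** We prove all four statements, for the same algorithms, with size $O(\frac1\varepsilon\log\frac1\varepsilon)$. The existing proof bounds the lengths of matching edges clipped to disks, and then converts these lengths into differences of kernel values. We charge the differences directly to grid cells. What remains to estimate is the gap between the upper and lower Riemann sums of the kernel.

The proof needs no clipped edges, no perturbation lemma, no separate argument for Gaussian tails, and no simulation of Zrandom by halving rounds. We cite one result, the standard $O(1/\varepsilon^2)$ sampling bound, and only for the optional preprocessing step.

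Section 2 fixes notation, and Section 3 compares the argument with earlier ones. Section 4 motivates it on the line. The whole proof is in Section 5.

## 2. PROBLEM FORMULATION

Let $P\subset\mathbb R^2$ have $n$ points, counted with multiplicity. Let $0<\varepsilon\le\frac12$, and take logarithms to base 2. We consider nonnegative kernels $K$ with these properties:

- (K1) **unit mass:** $\int_{\mathbb R^2}K(p,x)\,dx=1$.
- (K2) **radial symmetry:** $K(p,x)=\kappa(\|p-x\|)$.
- (K3) **monotonicity:** $\kappa$ is nonincreasing.
- (K4) **bounded slope:** $\kappa$ is $L$-Lipschitz.

The Gaussian, triangle, and Epanechnikov kernels qualify. Property (K4) is also assumed in [15], through its Lemma 1 and its use of [10]. It excludes the ball kernel, for which bounds of this strength are false [10].

As in [15], the kernel and its bandwidth are fixed, so $L$ is a constant. Section 5.5 gives the dependence on bandwidth. By (K1)–(K3) we have $\pi r^2\kappa(r)\le1$, and by (K4) we have $\kappa(0)\le\kappa(1)+L$. Hence

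$$\kappa(r)\le\frac1{\pi r^2},\qquad \kappa(0)=O(1),\qquad \int_0^\infty\kappa(r)\,dr=O(1).\tag{1}$$

**Definition 1.** Let $\mathrm{KDE}_P(x)=\frac1{|P|}\sum_{p\in P}K(p,x)$. A set $Q$ is an *$\varepsilon$-approximation* of $P$ if $\|\mathrm{KDE}_P-\mathrm{KDE}_Q\|_\infty\le\varepsilon$.

We write $\operatorname{osc}_Df=\sup_Df-\inf_Df$. Time is counted as in [15]: bucketing a point by its grid cell, or comparing two points in Z-order, costs $O(1)$.

## 3. BACKGROUND AND RELATED WORK

The closest works are Phillips [10] and Zheng et al. [15]. Phillips keeps a random endpoint of each edge of a min-cost matching. He bounds the sum of squared kernel differences over the edges, and then applies a Chernoff bound on a net of queries. Our Lemma 3 is this last argument. His bound on the sum goes through edges clipped to a disk. For the Gaussian it also requires cutting edges along nested annuli and summing by parts [10, Lemmas 4.1–4.3].

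Zheng et al. substitute a grid matching and use it in the merge-reduce framework [2]. They treat the shortest edges as a perturbation, bound the clipped lengths of the others level by level, and appeal to the analysis in [10] with an adjusted parameter. They handle Zrandom by recasting it as repeated halving and counting edges again. We know of no other proof for these algorithms. Our Lemma 2 keeps their idea of counting by levels, and applies it to kernel values.

Other routes to small coresets use rectangle discrepancy [11] or Banaszczyk's vector balancing theorem [1, 12, 14]. For the Gaussian in fixed dimension they reach size $O(1/\varepsilon)$ [14]. Kernel thinning with compression [4, 13] runs in near-linear time. These results concern different algorithms and positive definite kernels, so they do not imply the theorems of [15].

Several of our other ingredients are also known. Matchings that each range crosses rarely are a classical discrepancy tool [9]. Cohen, Cormode, and Duffield [3] use bottom-up pairing to balance every node of a hierarchy. Stratified sampling along the Hilbert curve is analyzed, for a single test function, in [6, 7]. Cancellation among parallel halving steps is exploited in [13]. Symmetrization by an independent copy is standard [5].

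## 4. WARM-UP: ONE DIMENSION

Suppose $P$ lies on a line and $k$ divides $n$. The sort-selection method of [15] cuts the sorted points into $k$ equal blocks $B_j$ and keeps one point of each. For a query $x$, the function $f=K(\cdot,x)$ rises once and falls once along the line. Therefore

$$|\mathrm{KDE}_P(x)-\mathrm{KDE}_Q(x)|\le\frac1k\sum_j\operatorname{osc}_{B_j}f\le\frac{2\kappa(0)}k.$$

In the plane, the sum of oscillations is no longer bounded. With random choices, however, we only need to control a sum of *squares*, and each scale will contribute a constant to that sum.

## 5. TWO DIMENSIONS

### 5.1 Baseline Method

**Random sampling (RS).** Joshi et al. [8] prove the following for kernels satisfying (K2) and (K3). A uniform random sample $S$ of $O(1/\alpha^2)$ points of $P\subset\mathbb R^2$ satisfies $\|\mathrm{KDE}_P-\mathrm{KDE}_S\|_\infty\le\alpha\kappa(0)$ with probability at least $0.9$.

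The "+RS" version of an algorithm runs it on such a sample, with $\alpha\kappa(0)=\varepsilon/2$. If the required sample size exceeds $n$, it uses $S=P$. Sampling takes $O(n)$ time and leaves $O(1/\varepsilon^2)$ points.

For each of the two algorithms we will show that, on every input $P$,

$$\mathbb E\,\|\mathrm{KDE}_P-\mathrm{KDE}_Q\|_\infty\le\varepsilon/20.\tag{2}$$

By Markov's inequality, the error is then at most $\varepsilon/2$ with probability at least $0.9$. By the triangle inequality, the +RS version has error at most $\varepsilon$ with probability at least $0.8$.

### 5.2 Pairs That Cells Rarely Separate

Let $G_0,\dots,G_\ell$ be nested grids of half-open squares, each covering the plane. The squares of $G_i$ have side $h_i=2^ih_0$, where $h_0=\Theta(\varepsilon)$ and $h_\ell=\Theta(1)$. Thus $\ell=O(\log\frac1\varepsilon)$. A *cell* is a square of any of these grids. A cell *separates* a pair of points if it contains exactly one of them.

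**Lemma 1.** *For every $x\in\mathbb R^2$ and $0\le i\le\ell$, the function $f=K(\cdot,x)$ satisfies*

$$\sum_{D\in G_i}\sup_Df=O(1/h_i^2)\qquad\text{and}\qquad\sum_{D\in G_i}\operatorname{osc}_Df=O(1/h_i).$$

PROOF. Write $h=h_i$, set $\kappa(r)=\kappa(0)$ for $r<0$, and let

$$I(t)=\int_{\mathbb R^2}\kappa(\|y-x\|+t)\,dy=2\pi\int_t^\infty(r-t)\kappa(r)\,dr.$$

On the cell of $G_i$ containing $y$, all values of $f$ lie between $\kappa(\|y-x\|+2h)$ and $\kappa(\|y-x\|-2h)$. Integrating over $y$ gives

$$I(2h)\le h^2\sum_{D\in G_i}\inf_Df\le h^2\sum_{D\in G_i}\sup_Df\le I(-2h).$$

We have $I(0)=1$, and (1) gives $|I'(t)|=2\pi\int_t^\infty\kappa(r)\,dr=O(1)$ for $|t|\le2h$. So both Riemann sums are $1\pm O(h)$, and both claims follow. □

**Lemma 2.** *Let $(p_1,q_1),\dots,(p_N,q_N)$ be pairs of points such that each cell separates at most $c$ of them, where $c\ge1$. Then for every $x$,*

$$\sum_{j=1}^N\big(K(p_j,x)-K(q_j,x)\big)^2=O\Big(c\log\frac1\varepsilon+N\varepsilon^2\Big).$$

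PROOF. Let $f=K(\cdot,x)$. Classify each pair by the smallest cell that contains both of its points.

- *The cell is in $G_0$.* By (K4), the pair contributes $O(\varepsilon^2)$. These pairs contribute $O(N\varepsilon^2)$ in total.

- *The cell is $D\in G_i$ with $i\ge1$.* One of the four children of $D$ separates the pair, so $D$ arises for at most $4c$ pairs. Each contributes at most $(\operatorname{osc}_Df)^2\le2Lh_i\operatorname{osc}_Df$. By Lemma 1, each of these $\ell$ grids contributes $O(c)$.

- *There is no such cell.* Charge the pair to the cell $D\in G_\ell$ containing an endpoint with the larger value of $f$. This cell separates the pair, so it is charged at most $c$ times. Each charge is at most $\kappa(0)\sup_Df$. By Lemma 1, the total is $O(c/h_\ell^2)=O(c)$. □

**Lemma 3.** *Take $N\ge2$ pairs as in Lemma 2, and independent uniform signs $s_j\in\{-1,1\}$. Then $g(x)=\sum_js_j\big(K(p_j,x)-K(q_j,x)\big)$ satisfies*

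$$\mathbb E\|g\|_\infty=O\Big(\sqrt{\big(c\log\tfrac1\varepsilon+N\varepsilon^2\big)\log N}\Big).$$

PROOF. Outside the disks of radius $\sqrt N$ around the $2N$ points, (1) gives $|g|\le1$. Choose a set $X$ of $O(N^4)$ points such that every point of these disks is within $1/N$ of $X$. Since $g$ is $2NL$-Lipschitz, $\|g\|_\infty\le\max_X|g|+2L+1$.

Let $V$ be the bound in Lemma 2. For $\theta>0$, Jensen's inequality and $\cosh z\le e^{z^2/2}$ give

$$\exp\big(\theta\,\mathbb E\max_X|g|\big)\le\sum_{x\in X}\mathbb E\big[e^{\theta g(x)}+e^{-\theta g(x)}\big]\le2|X|\,e^{\theta^2V/2}.$$

Taking $\theta=\sqrt{2\ln(2|X|)/V}$ yields $\mathbb E\max_X|g|\le\sqrt{2V\ln(2|X|)}$. □

**The output size.** With $k$ output points, both algorithms will have expected error $O(\eta_k)$, where

$$\eta_k=\frac1k\sqrt{\big(\log\tfrac1\varepsilon+k\varepsilon^2\big)\log k}.$$

Set $k_0=\lceil\frac A\varepsilon\log\frac1\varepsilon\rceil$ for a constant $A\ge4$. The functions $(\log k)/k^2$ and $(\log k)/k$ decrease for $k\ge4$, so every $k\ge k_0$ satisfies

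$$\eta_k^2\le\varepsilon^2\Big(\frac{2+\log A}{A^2}+\frac{\log A}A\Big).$$

Hence, for $A$ large enough, expected error $O(\eta_k)$ implies (2). If $n<2k_0$ we simply return $P$, so assume $n\ge2k_0$.

### 5.3 Randomized MergeReduce Algorithm

**The grid matching.** The procedure Grid of [15] takes an even number of points. In stage $i=0,\dots,\ell$, it pairs up unmatched points within each cell of $G_i$ until at most one is left there. Points that remain after stage $\ell$ may be paired in any way, for instance by continuing to coarser grids. For bandwidth $\sigma$, the starting side in [15] is $h_0=\sqrt2\sigma\varepsilon/4$. Grid spends $O(\log\frac1\varepsilon)$ time per point.

*Each cell separates at most one pair of this matching.* Indeed, a cell $D\in G_i$ separates no pair formed in stages $0,\dots,i$, and after stage $i$ it holds at most one unmatched point.

**The MergeReduce framework.** Grid-MR starts with $2^t$ groups of $k$ points. A round merges the groups two at a time, runs Grid on each union, and keeps one endpoint of every pair by an independent fair coin. The group left after $t$ rounds is $Q$. The centralized variant in [15] instead runs Grid once per round on all remaining points. The proof below covers both.

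For general $n$, take $t=\lfloor\log(n/k_0)\rfloor$ and $k=\lfloor n/2^t\rfloor$, so that $k_0\le k<2k_0$. Discard the fewer than $2^t\le n/k$ surplus points. This changes the KDE by at most $\kappa(0)/k=O(\eta_k)$.

**Theorem 1.** *Let $K$ satisfy (K1)–(K4), and let $P\subset\mathbb R^2$ have $n$ points. Each of the following returns $O(\frac1\varepsilon\log\frac1\varepsilon)$ points that form an $\varepsilon$-approximation of $P$ with probability at least $0.8$:*

- *Grid-MR, in $O(n\log\frac1\varepsilon)$ time;*
- *Grid-MR+RS, in $O(n+\frac1{\varepsilon^2}\log\frac1\varepsilon)$ time.*

PROOF. Consider the round that leaves $mk$ points, where $m\in\{1,2,4,\dots,2^{t-1}\}$. Condition on the earlier rounds and on this round's matchings. There are $N=mk$ pairs, produced by at most $m$ calls to Grid, so each cell separates at most $m$ of them.

Let $s_j=1$ if $p_j$ is kept and $s_j=-1$ if $q_j$ is kept. The round changes the KDE by exactly $g/(2N)$, with $g$ as in Lemma 3. Apply that lemma with $c=m$, and use $\log(mk)\le\log(2m)\log k$. The expected norm of the change is

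$$O\bigg(\frac{\sqrt{m(\log\frac1\varepsilon+k\varepsilon^2)\log(mk)}}{mk}\bigg)=O\bigg(\eta_k\sqrt{\frac{\log(2m)}m}\bigg).$$

The sum over $m=1,2,4,\dots$ is $O(\eta_k)$, which proves (2). The rounds process at most $2n$ points in total, so the time is $O(n\log\frac1\varepsilon)$. Section 5.1 gives the +RS statement. □

### 5.4 Z-Order Selection

The Z-order lists $P$ by a depth-first traversal of a quadtree on a bounding square. Extend the quadtree to nested grids of the whole plane at all scales. Among them, let $G_0$ have side in $(\varepsilon/2,\varepsilon]$ and let $G_\ell$ have side in $(1/2,1]$. These grids are used only in the analysis. The one property we need is that *the points of $P$ in any cell are consecutive in the order.*

For $u\in(0,1]$, let $p(u)$ be the point of rank $\lceil un\rceil$. With $k=k_0$, Zrandom draws $u_j$ uniformly and independently from $J_j=(\frac{j-1}k,\frac jk]$, and returns $q_j=p(u_j)$ for $j=1,\dots,k$. When $k$ divides $n$, this selects one uniform point from each block of $n/k$ consecutive points.

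**Theorem 2.** *Let $K$ satisfy (K1)–(K4), and let $P\subset\mathbb R^2$ have $n$ points. Each of the following returns $O(\frac1\varepsilon\log\frac1\varepsilon)$ points that form an $\varepsilon$-approximation of $P$ with probability at least $0.8$:*

- *Zrandom, in $O(n\log n)$ time;*
- *Zrandom+RS, in $O(n+\frac1{\varepsilon^2}\log\frac1\varepsilon)$ time.*

PROOF. Let $Q'=\{q_1',\dots,q_k'\}$ be the output of an independent second run. For a cell $D$, the set $\{u:p(u)\in D\}$ is an interval. If $D$ separates $(q_j,q_j')$, then $J_j$ meets both this interval and its complement. That happens for at most two indices $j$. So the pairs $(q_j,q_j')$ always satisfy the hypothesis of Lemma 3 with $c=2$.

For every $x$ we have $\mathbb E\,\mathrm{KDE}_{Q'}(x)=\int_0^1K(p(u),x)\,du=\mathrm{KDE}_P(x)$. Also, exchanging $q_j$ with $q_j'$ for any set of indices preserves the joint distribution. Hence, by Jensen's inequality and with independent uniform signs $s_j$,

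$$\mathbb E\|\mathrm{KDE}_Q-\mathrm{KDE}_P\|_\infty\le\mathbb E\|\mathrm{KDE}_Q-\mathrm{KDE}_{Q'}\|_\infty=\frac1k\,\mathbb E\Big\|\sum_{j=1}^ks_j\big(K(q_j,\cdot)-K(q_j',\cdot)\big)\Big\|_\infty.$$

Conditioned on the pairs, Lemma 3 bounds the right side by $O(\eta_k)$. This proves (2). Sorting dominates the running time, and Section 5.1 gives the +RS statement. □

### 5.5 Other Bandwidths

Fix $\kappa$ and consider $K_\sigma(p,x)=\kappa(\|p-x\|/\sigma)$, whose slope is $O(1/\sigma)$. Take $\sigma$ as the unit of length, so that $h_0=\Theta(\varepsilon\sigma)$ and $h_\ell=\Theta(\sigma)$. Both theorems then hold for $K_\sigma$ with constants independent of $\sigma$. Zrandom does not need to know $\sigma$.

For the unit-mass kernel $\sigma^{-2}K_\sigma$, all errors are multiplied by $\sigma^{-2}$. Some dependence on $\sigma$ is unavoidable in that normalization, since the error at a data location missing from $Q$ grows without bound as $\sigma\to0$.

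## 6. CONCLUSION

Grid-MR and Zrandom are accurate for the same reason. A cell separates at most one pair made by a call to Grid, and at most two pairs made by two runs of Zrandom. A Riemann sum estimate turns this into a variance bound, and a union bound makes it uniform over queries. The guarantees of [15] follow, with smaller coresets and unchanged running times.

## 7. REFERENCES

[1] R. Bozzai and T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548, 2023.

[2] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21:579–597, 1996.

[3] E. Cohen, G. Cormode, and N. Duffield. Structure-aware sampling: Flexible and accurate summarization. arXiv:1102.5146, 2011.

[4] R. Dwivedi and L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[5] E. Giné and J. Zinn. Some limit theorems for empirical processes. *Annals of Probability*, 12:929–989, 1984.

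[6] M. Gerber, N. Chopin, and N. Whiteley. Negative association, ordering and convergence of resampling methods. *Annals of Statistics*, 47, 2019.

[7] Z. He and A. B. Owen. Extensible grids: Uniform sampling on a space filling curve. *Journal of the Royal Statistical Society, Series B*, 78, 2016.

[8] S. Joshi, R. V. Kommaraju, J. M. Phillips, and S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. In *SoCG*, 2011.

[9] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13:455–466, 1993.

[10] J. M. Phillips. ε-samples for kernels. In *SODA*, 2013. Lemma numbers refer to arXiv:1112.4105.

[11] J. M. Phillips and W. M. Tai. Improved coresets for kernel density estimates. In *SODA*, 2018.

[12] J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. In *SoCG*, 2018.

[13] A. Shetty, R. Dwivedi, and L. Mackey. Distribution compression in near-linear time. In *ICLR*, 2022.

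[14] W. M. Tai. Optimal coreset for Gaussian kernel density estimation. In *SoCG*, 2022.

[15] Y. Zheng, J. Jestes, J. M. Phillips, and F. Li. Quality and efficiency in kernel density estimates for large data. In *SIGMOD*, 2013.
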